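# A one-product proof of the context-tree bound for sequential decisions with multiplicative loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Kozat, Singer and Bean that a sequential portfolio can compete with every partition represented on a context-tree, at a cost per period linear in the depth of the tree. Each node stores one weight. For a fixed partition with $K$ regions, we follow a single product of $2K-1$ factors formed from these weights. It starts at $2^{-(2K-1)}$ or more, never exceeds one, and is multiplied each day by the ratio of the competitor's gain to ours. The regret bound follows without a sum over partitions, a recursion for node wealths or an induction over subtrees. We also include an elementary proof of the Cover–Ordentlich bound. The guarantee against piecewise constant rebalanced portfolios is thus proved from first principles, with the original constants and with zero observations allowed.

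*Keywords:* Universal portfolio; Context-tree; Piecewise models; Regret; Potential function

## 1. Introduction

This paper concerns sequential decisions whose rewards multiply over time. On day $t$, a player uses the past observations to choose $\boldsymbol b[t]$ in the simplex $\mathcal B=\{\boldsymbol b\in\mathbb R_+^m:\sum_j b_j=1\}$. An arbitrary nonnegative vector $\boldsymbol x[t]\in\mathbb R_+^m$ is then revealed. After $n$ days the player has wealth

$$W_n(\boldsymbol b)=\prod_{t=1}^n \boldsymbol b^T[t]\boldsymbol x[t].$$

In investing, $\boldsymbol x[t]$ lists the price relatives of $m$ stocks and $\boldsymbol b[t]$ is a portfolio. In model combination, $\boldsymbol x[t]$ lists the probabilities that $m$ models gave to the latest outcome.

A constant rebalanced portfolio (CRP) uses the same vector every day. A piecewise CRP divides $\mathbb R_+^m$ into regions and uses one vector for each, chosen according to the region containing $\boldsymbol x[t-1]$. Cover and Ordentlich [2] showed how to compete with such strategies when the partition is known. Kozat, Singer and Bean [1] let the competitor also choose its partition in hindsight from a context-tree of depth $D$. Their main theorem says that this freedom costs at most $(2K-1)\ln 2$ in log-wealth against a partition with $K$ regions, with daily work linear in $D$. We prove it for arbitrary node portfolios and for piecewise CRPs (Theorems 2 and 3, numbered as in [1]). We do not treat their separate extension to transaction costs.

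The proof in [1] follows context-tree weighting [3], as do [4,5] and, recently, [6]. It puts a prior on all partitions, identifies the resulting mixture with a recursion on the tree, and expands that recursion along a path to recover a portfolio. Sleeping experts [7,8] give a shorter analysis, but with uniform initial weights their bound is $K\ln((2^{D+1}-1)/K)$, which grows with $D$.

The simplest earlier route we know to the full bound is the dynamic programming scheme of Takimoto, Maruoka and Vovk [9]. Applied to portfolios, it runs a two-expert mixture at each node and has three steps. One proves a regret bound for each node on the subsequence of days when it is visited. One then splits that subsequence between the two children, so that their wealths multiply. Finally, an induction establishes the theorem for every subtree on its own subsequence. We replace these steps by one identity about a single day, Eq. (7). No local regret bound is needed, and the only wealths in the argument are the two in the statement of the theorem.

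The ingredients have a history. The weight update is the Bayesian update of stopping probabilities, going back to Matsushima and Hirasawa [10]; see also [11]. In that setting our product is the posterior probability of a partition, and Eq. (7) expresses Bayes' rule; see [12] and [13, Proposition 1]. Using the competitor's weight as a potential is standard in online learning [7], and similar cancellation along a path occurs in weight pushing [14]. We claim no new algorithm. Our point is that the identity can be checked directly and then proves the whole theorem. One never needs to know that the products sum to one over partitions, or that the algorithm computes a mixture of them.

For a fixed partition, we use the reduction to monomials from [2]. The monomial inequality is classical in universal coding [15,16]. We derive it by splitting $2n$ multinomial trials into two halves, which requires neither Stirling's formula nor a maximization of the likelihood.

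Section 2 states the results and the algorithm, and Section 3 works through an example. The proofs are in the appendices. Appendix B contains the main argument and is independent of the other two.

## 2. Piecewise constant rebalanced portfolios

Throughout, $\boldsymbol x[0]$ is an arbitrary known initial context, any entries of $\boldsymbol x[t]$ may vanish, and $\ln 0=-\infty$. None of the algorithms knows $n$ in advance.

### 2.1. A known partition

Let $V_1,\dots,V_K$ partition $\mathbb R_+^m$, and write $s[t-1]=k$ when $\boldsymbol x[t-1]\in V_k$.

**Theorem 1.** *There is a sequential portfolio $\tilde{\boldsymbol b}$ such that, for every observation sequence, every $n$ and all $\boldsymbol b_1,\dots,\boldsymbol b_K\in\mathcal B$,*

$$\ln W_n(\tilde{\boldsymbol b})\ge \ln\prod_{t=1}^n\boldsymbol b_{s[t-1]}^T\boldsymbol x[t]-\frac{K(m-1)}2\ln\Big(\frac nK+1\Big)-K\ln2 .$$

Appendix A gives the construction and the proof.

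### 2.2. Partitions represented on a context-tree

A context-tree is a full binary tree of depth $D$ in which each node $\rho$ carries a region $V_\rho$. The root carries $\mathbb R_+^m$, and the regions of two siblings partition the region of their parent.

A *complete subtree* contains the root, the parent of each of its other nodes, and either both children or neither child of each of its nodes. The regions at its leaves partition $\mathbb R_+^m$. We identify this partition with the set $\mathcal P$ of those leaves and put $K_{\mathcal P}=|\mathcal P|$. The subtree has $K_{\mathcal P}-1$ inner nodes.

Give each node an arbitrary sequential portfolio $\hat{\boldsymbol b}_\rho$. The portfolio $\hat{\boldsymbol b}_{\mathcal P}$ plays $\hat{\boldsymbol b}_\rho[t]$ on day $t$, where $\rho$ is the member of $\mathcal P$ whose region contains $\boldsymbol x[t-1]$.

**Theorem 2.** *There is a sequential portfolio $\tilde{\boldsymbol b}_u$ such that, for every observation sequence, every $n$ and every partition $\mathcal P$ on the tree,*

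$$\ln W_n(\tilde{\boldsymbol b}_u)\ge\ln W_n(\hat{\boldsymbol b}_{\mathcal P})-(2K_{\mathcal P}-1)\ln2 .$$

*Each day it makes $D$ region tests, consults $D+1$ node portfolios and performs $O(m(D+1))$ arithmetic operations.*

The portfolio is described in Section 2.3, and the bound is proved in Appendix B. Placing the Cover–Ordentlich portfolio at every node gives a guarantee over both the partition and the CRPs.

**Theorem 3.** *There is a sequential portfolio $\tilde{\boldsymbol b}_u$, with daily complexity linear in $D$, such that for every observation sequence, every $n$, every partition $\mathcal P$ on the tree and all $\boldsymbol b_\rho\in\mathcal B$, $\rho\in\mathcal P$,*

$$\ln W_n(\tilde{\boldsymbol b}_u)\ge\ln\prod_{t=1}^n\boldsymbol b_{s[t-1]}^T\boldsymbol x[t]-(2K-1)\ln2-\frac{K(m-1)}2\ln\Big(\frac nK+1\Big)-K\ln2 .$$

*Here $K=K_{\mathcal P}$, and $s[t-1]$ is the member of $\mathcal P$ whose region contains $\boldsymbol x[t-1]$.*

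The proof is in Appendix C. As in [1], the complexity statement concerns the dependence on $D$. The cost of running one node portfolio depends on $m$ and $t$.

### 2.3. Algorithmic description

Each node stores a weight $p_\rho\in[0,1]$. Initially $p_\rho=1$ at depth $D$ and $p_\rho=1/2$ elsewhere. A weight need not be allocated until its node is first visited. Day $t$ has three steps.

1. **Locate.** Descend from the root to find the nodes $\rho_0,\dots,\rho_D$ whose regions contain $\boldsymbol x[t-1]$. Write $p_k$ for $p_{\rho_k}$.

2. **Invest.** Put $\boldsymbol q_{D+1}=\boldsymbol 0$, compute
$$\boldsymbol q_k=p_k\,\hat{\boldsymbol b}_{\rho_k}[t]+(1-p_k)\,\boldsymbol q_{k+1},\qquad k=D,\dots,0,\tag{1}$$
and play $\tilde{\boldsymbol b}_u[t]=\boldsymbol q_0$.

3. **Update.** After observing $\boldsymbol x[t]$, compute the gains $r_k=\hat{\boldsymbol b}_{\rho_k}^T[t]\boldsymbol x[t]$ and $g_k=\boldsymbol q_k^T\boldsymbol x[t]$. For $k=0,\dots,D$, replace $p_k$ by
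$$p_k'=p_kr_k/g_k,\tag{2}$$
with $p_k'=p_k$ if $g_k=0$.

Since $0\le p_kr_k\le g_k$, the weights stay in $[0,1]$. At depth $D$ we have $g_D=r_D$, so those weights stay equal to one. Hence $\boldsymbol q_D,\dots,\boldsymbol q_0$ all lie in $\mathcal B$. Each step passes once along the path, which gives the operation count in Theorem 2.

## 3. An example

Take $m=D=2$ and $\boldsymbol x[1]=(1,4)$. Suppose the three nodes on the first day's path, from the root down, propose $(1,0)$, $(2/3,1/3)$ and $(0,1)$. Then $(r_0,r_1,r_2)=(1,2,4)$ and $(g_0,g_1,g_2)=(2,3,4)$, so $p_0'=1/4$ and $p_1'=1/3$.

For a partition, multiply $p_\rho$ over its leaves and $1-p_\rho$ over its inner nodes.

| Partition | Product before | Product after | Its gain divided by ours |
|---|---|---|---|
| The root alone | $1/2$ | $1/4$ | $1/2$ |
| The two children | $1/8$ | $\frac34\cdot\frac13\cdot\frac12=\frac18$ | $1$ |
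| The four leaves | $1/8$ | $\frac34\cdot\frac23\cdot\frac12=\frac14$ | $2$ |

In each row the product changes by exactly the ratio of the gains. Since the product cannot exceed one, its initial value limits how far that partition can ever get ahead.

## 4. Conclusions

The context-tree bound follows from the daily change of one product of weights. The argument uses the tree only to count the factors and to ensure that each day's path meets the competitor's inner nodes first, then one of its leaves, and then none of its nodes. It therefore applies unchanged to an acyclic decision graph whenever the competitor has this property, at a cost of at most $\ln 2$ per node of the competitor. There a child may have several parents, so the factorization of wealth over children used in the recursive proofs can fail.

## Appendix A. Proof of Theorem 1

First consider a single region. Let $\mu$ be the Dirichlet$(\frac12,\dots,\frac12)$ distribution on $\mathcal B$, and put

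$$S_t(\boldsymbol\theta)=\prod_{\tau=1}^t\boldsymbol\theta^T\boldsymbol x[\tau],\qquad Z_t=\int S_t\,d\mu .$$

The portfolio of [2] plays $Z_{t-1}^{-1}\int\boldsymbol\theta\,S_{t-1}(\boldsymbol\theta)\,d\mu$ on day $t$, and so gains $Z_t/Z_{t-1}$. If $Z_{t-1}=0$, then $Z_t=0$ and any portfolio may be played. Its wealth is therefore $Z_n$.

Write $(a)_n=a(a+1)\cdots(a+n-1)$ and $R_m=(m/2)_n/(1/2)_n$. We show that, for all $\boldsymbol b\in\mathcal B$,

$$S_n(\boldsymbol b)\le R_mZ_n\qquad\text{and}\qquad R_m\le2(n+1)^{(m-1)/2}.\tag{3}$$

The polynomial $S_n$ is homogeneous of degree $n$ with nonnegative coefficients. It thus suffices to prove the first inequality for each monomial $\boldsymbol b^\nu=\prod_jb_j^{\nu_j}$ with $|\nu|=\sum_j\nu_j=n$. Put $\nu!=\prod_j\nu_j!$. By the Dirichlet integral $\int\boldsymbol\theta^\nu d\mu=\prod_j(1/2)_{\nu_j}/(m/2)_n$ and the identity $(1/2)_k=(2k)!/(4^kk!)$, the required inequality is

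$$\boldsymbol b^\nu\le\frac{n!\,(2\nu)!}{(2n)!\,\nu!}.\tag{4}$$

We may assume $\boldsymbol b^\nu>0$. Let $\pi(\alpha)=|\alpha|!\,\boldsymbol b^\alpha/\alpha!$ be the probability of the count vector $\alpha$ in $|\alpha|$ independent draws from $\boldsymbol b$. Then (4) says that $\pi(2\nu)\le\pi(\nu)$.

Split $2n$ draws into two halves, with counts $\alpha$ and $\beta$. If $\alpha+\beta=2\nu$, then $\alpha!\,\beta!\ge(\nu!)^2$, because $\binom{2\nu_j}{\alpha_j}\le\binom{2\nu_j}{\nu_j}$. Hence $\pi(\alpha)\pi(\beta)\le\pi(\nu)^2$. Summing over these pairs, with $|\alpha|=|\beta|=n$, gives

$$\pi(2\nu)=\sum\pi(\alpha)\pi(\beta)\le\pi(\nu)\sum\sqrt{\pi(\alpha)\pi(\beta)}\le\pi(\nu)\sum\frac{\pi(\alpha)+\pi(\beta)}2\le\pi(\nu).$$

For the second inequality in (3), note that $R_1=1$ and $R_3=2n+1$. Since $(2i-1)^2(4i+1)=(2i)^2(4i-3)+1$, we also have

$$R_2^2=\prod_{i=1}^n\Big(\frac{2i}{2i-1}\Big)^2\le\prod_{i=1}^n\frac{4i+1}{4i-3}=4n+1 .$$

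This settles $m\le3$. The remaining cases follow from $R_{m+2}=(1+2n/m)R_m\le(n+1)R_m$ for $m\ge2$.

For $K$ regions, run one copy of this portfolio in each $V_k$, on the $n_k$ days with $s[t-1]=k$. By (3), the competitor's wealth is at most ours multiplied by

$$\prod_{k=1}^K2(n_k+1)^{(m-1)/2}\le2^K\Big(\frac nK+1\Big)^{K(m-1)/2},$$

where we used $\sum_kn_k=n$ and the arithmetic–geometric mean inequality. □

## Appendix B. Proof of Theorem 2

Fix a partition $\mathcal P$ with $K$ regions, and let $\mathcal I$ be the set of inner nodes of its subtree. Let $\Phi_t$ be the value after day $t$ of

$$\Phi=\prod_{\rho\in\mathcal I}(1-p_\rho)\prod_{\rho\in\mathcal P}p_\rho .$$

Its $2K-1$ factors lie in $[0,1]$, and each starts at $1/2$ or $1$. Thus

$$\Phi_0\ge2^{-(2K-1)},\qquad\Phi_n\le1.\tag{5}$$

Consider day $t$. Eq. (1) gives $g_k=p_kr_k+(1-p_k)g_{k+1}$, and the update satisfies

$$g_k\,p_k'=p_k\,r_k,\qquad g_k\,(1-p_k')=(1-p_k)\,g_{k+1}.\tag{6}$$

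Indeed, the first equality is (2) when $g_k>0$, and both of its sides vanish when $g_k=0$. The second follows by subtracting the first from $g_k$.

Let $\rho_\ell$ be the member of $\mathcal P$ on the day's path. The only factors of $\Phi$ that can change are those of $\rho_\ell$ and of its ancestors $\rho_0,\dots,\rho_{\ell-1}\in\mathcal I$. Applying (6) from left to right gives

$$g_0\,(1-p_0')\cdots(1-p_{\ell-1}')\,p_\ell'=(1-p_0)\cdots(1-p_{\ell-1})\,p_\ell\,r_\ell .$$

Here $g_0$ is our gain and $r_\ell$ is the competitor's. Multiplying by the unchanged factors, we obtain

$$\Phi_t\;\tilde{\boldsymbol b}_u^T[t]\boldsymbol x[t]=\Phi_{t-1}\;\hat{\boldsymbol b}_{\mathcal P}^T[t]\boldsymbol x[t].\tag{7}$$

Applying (7) for $t=n,\dots,1$ and using (5),

$$W_n(\tilde{\boldsymbol b}_u)\ \ge\ \Phi_nW_n(\tilde{\boldsymbol b}_u)\ =\ \Phi_0W_n(\hat{\boldsymbol b}_{\mathcal P})\ \ge\ 2^{-(2K-1)}W_n(\hat{\boldsymbol b}_{\mathcal P}).$$

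The algorithm does not depend on $\mathcal P$ or $n$, so this holds for all of them at once. □

## Appendix C. Proof of Theorem 3

At each node $\rho$, run the single-region portfolio of Appendix A on the days with $\boldsymbol x[t-1]\in V_\rho$. Only the $D+1$ copies on the current path are consulted or updated. For every $\mathcal P$, the portfolio $\hat{\boldsymbol b}_{\mathcal P}$ is then exactly the portfolio of Theorem 1 for that partition. Substituting the bound of Theorem 1 into Theorem 2 gives the result. □
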